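\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic,geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\sP}{\mathsf P}
\newcommand{\bg}{\bar\gamma}
\newcommand{\res}{\operatorname{res}}
\newcommand{\tax}{\operatorname{tax}}

\title{Sharp Accuracy Thresholds for the Equilibria of\\ (Natural) Actor-Critic with Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the actor-critic (AC) and natural actor-critic (NAC) algorithms of Xu, Wang and Liang (2020), the critic follows the true dynamics, while the actor computes its temporal difference errors on a chain that restarts with probability $1-\gamma$. We ask how nearly stationary for this actor an efficiently computable policy can be. The actor turns out to be a present-biased agent, with quasi-hyperbolic discounting and bias $\beta=\gamma$. We show that the smallest stationarity residual attainable in polynomial time is
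\[
\frac{1-\gamma}{4}-\Theta\big((1-\gamma)^{3/2}\big)\qquad\text{as }\gamma\to1.
\]
A new value iteration attains this accuracy, and finding a more accurate policy is PPAD-complete, even in uniformly ergodic MDPs with two actions. For a general fixed bias $\beta$, the threshold is $(1-\beta)(\frac14-\Theta(\sqrt{1-\gamma}))$ for approximate Markov perfect equilibria and $(1-\beta)(1-\Theta(1-\gamma))$ for well-supported ones. Finally, for every summable discount sequence, we identify the threshold up to a universal constant: it is the largest preference reversal that the sequence permits.
\end{abstract}

\section{Introduction}

Reinforcement learning (RL) seeks a policy with large discounted reward in a Markov decision process (MDP). Actor-critic (AC) algorithms divide this task in two: the critic evaluates the current policy, and the actor moves towards actions with a large temporal difference (TD) error. For the actor to follow the policy gradient, its states must come from the discounted visitation measure. A standard way to obtain them is to restart the MDP with probability $1-\gamma$ at each step \citep{konda}.

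\citet{xu} gave a finite-sample analysis of mini-batch AC and natural actor-critic (NAC) under such Markovian sampling. In their Algorithm~1, the critic runs on the true kernel. The actor runs on the restarted kernel, and it also puts the restarted successor into its TD error (lines 10--11). The future is therefore discounted twice at the first step and once at every later step. Their analysis treats this update as a policy gradient, but it is not one, even when the critic is exact. It is the update of a quasi-hyperbolic, or \emph{present-biased}, agent \citep{phelps,laibson}, who weights rewards by $1,\beta\gamma,\beta\gamma^2,\dots$, here with $\beta=\gamma$.

The bias is easy to remove (Section~\ref{sec:actor}). The rule as written, however, raises a question. An unbiased actor is stationary at an optimal policy, which can be computed exactly. At that policy the biased actor can still gain up to $1-\beta$ by changing an action. \emph{How much of this residual can any efficient algorithm remove?}

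\begin{itemize}
\item We show that the answer is three quarters as $\gamma\to1$. A contractive value iteration reaches any residual above $(1-\beta)(\frac14-\frac1{20}\sqrt{1-\gamma})$, from a model or from mini-batches of samples. Reaching $(1-\beta)(\frac14-6\sqrt{(1-\gamma)/\beta})$ is PPAD-complete. This determines the leading constant and the order of the correction. We obtain equally precise bounds when every action in use must be nearly greedy.
\end{itemize}

Other estimators also give the actor non-geometric weights. Truncated Monte Carlo returns are the most common example, and one would like a single quantity that governs all such cases.

\begin{itemize}
\item For a weight sequence $c$, let $\omega(c)$ be the largest preference that a delay can create between two equally valued reward streams. We show that residual $6\omega(c)$ is attainable in polynomial time and that residual $\omega(c)/6000$ is PPAD-complete.
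\end{itemize}

\begin{table}[t]
\centering\small
\caption{Accuracy thresholds. Here $h=(1-\gamma)/\beta$, and the restarted actor has $\beta=\gamma$.}
\medskip
\begin{tabular}{llll}
\toprule
Weights & Solution & Polynomial time above & PPAD-complete below\\
\midrule
Quasi-hyperbolic & equilibrium & $(1-\beta)(\frac14-\frac1{20}\sqrt{1-\gamma})$ & $(1-\beta)(\frac14-6\sqrt h)$\\[2pt]
Quasi-hyperbolic & well-supported & $(1-\beta)\gamma$ & $(1-\beta)(1-480h)$\\[2pt]
Any summable $c$ & either & $6\omega(c)$ & $\omega(c)/6000$\\
\bottomrule
\end{tabular}
\end{table}

The analysis uses three techniques. The Bellman operator of a present-biased agent is discontinuous, so our algorithm spends the permitted residual on randomization that replaces each jump by a shallow slope. Our lower bound uses a two-rail ladder that accumulates the small part of the jump that cannot be removed. The two arguments meet at the same scale $\sqrt{1-\gamma}$. For general weights, we prove that a sequence with small preference reversals is close to a geometric one in $\ell_1$, with no loss in the horizon.

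\subsection{Related Work}

\textbf{Discounting in AC.} \citet{thomas} and \citet{nota} studied the bias caused by dropping the discount from the actor's \emph{state distribution}. That bias reweights the states and preserves the ranking of actions within each state. In our setting the state distribution is correct and the ranking changes.

\textbf{Time-inconsistent planning.} \citet{strotz} showed that only geometric discounting is time consistent. \citet{jn} proved the existence of stationary equilibria under quasi-hyperbolic discounting, and \citet{cao} study existence and policy iteration with entropy regularization. The closest algorithmic work is \citet{eshwar}, whose model-free method finds an equilibrium provided that it converges. \citet{ko} and \citet{kor} studied present-biased agents on acyclic graphs, where backward induction applies. Our ladder borrows from this literature the idea that many small concessions to temptation add up. \citet{gan} proved EXPTIME-hardness in a different model, where the discount factor varies with calendar time.

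\textbf{Complexity of equilibria.} Stationary equilibria of two-player stochastic games are PPAD-hard to approximate \citep{dgz,jms}, and so are stationary coarse correlated equilibria with a single controller \citep{farina}. Those reductions choose a separate reward function for each player, whereas our problem has only one. We reduce from the Pure-Circuit problem, which \citet{pure} introduced to obtain tight thresholds for polymatrix and threshold games.

\section{Problem Formulation and Preliminaries}

\subsection{Markov Decision Process}

We consider a finite MDP $(\cS,\cA,\sP,r,\xi,\gamma)$ with rewards $r(s,a)\in[0,1]$ and initial distribution $\xi$. The available actions may depend on the state. Policies are stationary and randomized. We write $V_\pi$ and $Q_\pi=r+\gamma\sP V_\pi$ for the value functions, $V^*$ for the optimal value, and $J(\pi)=(1-\gamma)\E_\xi[V_\pi]$ for the objective. The visitation measure $\nu_\pi$ is the stationary distribution under $\pi$ of the restarted kernel
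\[
\widetilde\sP(\cdot|s,a)=\gamma\sP(\cdot|s,a)+(1-\gamma)\xi(\cdot).
\]

\subsection{Actor-Critic with Restarts}\label{sec:actor}

Let $\pi_w$ be a differentiable policy class and let $\psi_w=\nabla_w\log\pi_w$. The actor of \citet{xu} averages $(r(s,a)+\gamma V(s')-V(s))\psi_w(s,a)$ along a trajectory of $\widetilde\sP$, where $V$ is the critic's estimate of $V_{\pi_w}$. NAC multiplies this average by a positive definite matrix. Let $g(w)$ be the stationary mean of the average when $V=V_{\pi_w}$.

For $\beta\in(0,1)$, define the \emph{score} of an action by
\begin{equation}\label{eq:score}
q_\pi=r+\beta\gamma\sP V_\pi=\beta Q_\pi+(1-\beta)r.
\end{equation}

\begin{proposition}\label{prop:drift}
With $\beta=\gamma$, we have
$g(w)=\E_{\nu_{\pi_w}}[q_{\pi_w}\psi_w]=\gamma\nabla J(w)+(1-\gamma)\E_{\nu_{\pi_w}}[r\psi_w]$.
\end{proposition}

The extra term can reverse the gradient. Given a reward $x\in(\gamma^2,\gamma)$ now or a reward $1$ one step later, the actor prefers the former, although the latter is optimal. So $\|g-\nabla J\|$ cannot be bounded by the critic's error alone, as is done in the proof of Theorem~2 of \citet{xu}. To remove the bias, it suffices to draw a separate successor from $\sP$ for the TD error, as in \citet{chen}. We study the rule without this change.

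\subsection{Approximate Equilibria}

The \emph{residual} of $\pi$ at a state $s$ is
\[
\res_\pi(s)=\max_a q_\pi(s,a)-\sum_a\pi(a|s)q_\pi(s,a).
\]
We call $\pi$ an \emph{$\epsilon$-equilibrium} if $\res_\pi(s)\le\epsilon$ for all $s$. We call it \emph{$\epsilon$-well-supported} if every action played with positive probability has a score within $\epsilon$ of the best score at its state. The second condition implies the first. At $\epsilon=0$ both define a Markov perfect equilibrium of the present-biased agent.

The residual measures the first-order stationarity of the actor without reference to a parameterization. By Proposition~\ref{prop:drift}, $g$ is the pullback of the field $\nu_\pi(s)q_\pi(s,a)$ on the space of policies. The largest inner product of this field with a feasible direction $\pi'-\pi$ is $\sum_s\nu_\pi(s)\res_\pi(s)$. The residual also controls the original objective.

\begin{proposition}\label{prop:floor}
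Every $\epsilon$-equilibrium satisfies $J(\pi^*)-J(\pi)\le\gamma(1-\beta)+\epsilon$, where $\pi^*$ is optimal. For $\epsilon=0$, equality can hold.
\end{proposition}

\subsection{Technical Assumptions}

The input is an MDP with rational entries. The discount parameters and the accuracy $\epsilon>0$ are fixed constants, with $\beta,\gamma,\epsilon$ rational. Both search problems belong to PPAD (Lemma~\ref{lem:ppad}). When we speak of the best accuracy attainable in polynomial time, we assume that PPAD-complete problems have no polynomial-time algorithm. Throughout,
\[
\tau=\frac{1-\beta}{\beta},\qquad h=\frac{1-\gamma}{\beta},\qquad\text{so that}\qquad q_\pi=(1-\beta)\big(Q_\pi/\tau+r\big).
\]

\section{Main Results}

We first give the algorithm and the matching lower bound for $\epsilon$-equilibria. We then treat well-supported equilibria and general weights.

\subsection{Convergence Analysis of Taxed Value Iteration}

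Fix a rational $z\in[0,\frac12\sqrt{1-\gamma}]$ and set
\begin{equation}\label{eq:par}
e_z=\frac{1+z^2}{(2+z)^2},\qquad u_z=(1+z)^2e_z,\qquad
\varphi(D)=\min\big\{D_+,\ \max\{e_z,\,u_z-z^2D\}\big\},
\end{equation}
where $D_+=\max\{D,0\}$. Consider a state with rewards $(r_a)$ and a vector $(x_a)$ of scaled action values. We tax each action according to its lead over actions with a markedly larger immediate reward:
\begin{equation}\label{eq:tax}
\tax_a(x)=\max_{b:\ r_b\ge r_a+e_z}\varphi(x_a-x_b),\qquad f(x)=\max_a\{x_a-\tax_a(x)\}.
\end{equation}
The tax is zero if there is no such $b$. The following lemma is the basis of the algorithm.

\begin{lemma}\label{lem:round}
The function $f$ is $(1+2z^2)$-Lipschitz for $\|\cdot\|_\infty$. For every $x$, one can compute a distribution $p$ on at most two actions such that
\[
\sum_ap_ax_a=f(x)\qquad\text{and}\qquad\max_a(x_a+r_a)-\sum_ap_a(x_a+r_a)\le e_z.
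\]
\end{lemma}

Define $(\cF Q)(s)=\tau f(Q(s,\cdot)/\tau)$, where $f$ uses the rewards at $s$. Algorithm~\ref{alg} is value iteration with $\cF$ in place of the maximum.

\begin{algorithm}[h]
\caption{Taxed value iteration}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Initialize:} $U_0=0$
\FOR{$k=0,\dots,T$}
\STATE Compute $\widehat Q_k=r+\gamma\sP U_k$, or estimate it from a fresh mini-batch at each $(s,a)$
\STATE $U_{k+1}=\cF\widehat Q_k$
\ENDFOR
\STATE \textbf{Output:} at each $s$, the distribution of Lemma~\ref{lem:round} for $x=\widehat Q_T(s,\cdot)/\tau$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $\delta\in(0,1)$ and $T=\lceil\frac2{1-\gamma}\log\frac{10}{(1-\gamma)^2\delta}\rceil$. Suppose that line 3 of Algorithm~\ref{alg} always has error at most $(1-\gamma)^2\delta/40$ in each entry. Then the output is a $((1-\beta)e_z+\delta)$-equilibrium. In particular, an $\epsilon$-equilibrium can be found in polynomial time whenever
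\[
\epsilon>(1-\beta)\Big(\frac14-\frac{\sqrt{1-\gamma}}{20}\Big).
\]
With known rewards and a generative model, $\widetilde{\mathcal O}(|\cS||\cA|(1-\gamma)^{-7}\delta^{-2})$ samples meet the error condition with high probability.
\end{theorem}

\noindent\textbf{Comparison with existing algorithms:} The guarantee of \citet{eshwar} is conditional on convergence and has no rate. Theorem~\ref{thm:upper} holds on every finite MDP, and its number of iterations does not depend on the number of states or actions. It stops at a positive residual, which the next theorem shows to be unavoidable. We have not optimized the power of $1-\gamma$ in the sample bound.

\subsection{Hardness below the Threshold}

\begin{theorem}\label{thm:lower}
If $0<\epsilon\le(1-\beta)(\frac14-6\sqrt h)$, then finding an $\epsilon$-equilibrium is PPAD-complete, even with at most two actions per state.
\end{theorem}

To see where the threshold comes from, consider a state with two actions, of immediate rewards $0$ and $1$. Suppose that the second has a $Q$-value lower by $\tau D$, and allow a residual of $(1-\beta)(\frac14-\eta)$. If $D=\frac12$, the policy must play the second action often enough to lose at least $\tau(\frac14+\eta)$ in value. If $D\ge1/(4\eta)$, it can lose at most $\tau/4$. Thus making an action worse forces the value of the state up by $\tau\eta$. Over one horizon these gains add up to order $\tau\eta/(1-\gamma)$. They can drive a further gate once this exceeds order $\tau/\eta$, that is, once $\eta\gtrsim\sqrt{1-\gamma}$.

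For well-supported equilibria, both the constant and the exponent change.

\begin{theorem}\label{thm:ws}
A $\gamma(1-\beta)$-well-supported policy can be computed exactly by solving two linear programs. If $0<\epsilon\le(1-\beta)(1-480h)$, then finding an $\epsilon$-well-supported policy is PPAD-complete, even with at most two actions per state.
\end{theorem}

The lower bounds persist under the ergodicity assumption of \citet{xu}.

\begin{corollary}\label{cor}
Consider the restarted actor, so that $\beta=\gamma$.
\begin{enumerate}
\item Finding an $\epsilon$-equilibrium takes polynomial time if $\epsilon>\frac14(1-\gamma)-\frac1{20}(1-\gamma)^{3/2}$. It is PPAD-complete if $0<\epsilon\le\frac14(1-\gamma)-9(1-\gamma)^{3/2}$.
\item Finding an $\epsilon$-well-supported policy takes polynomial time if $\epsilon\ge(1-\gamma)-(1-\gamma)^2$. It is PPAD-complete if $0<\epsilon\le(1-\gamma)-1080(1-\gamma)^2$.
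\end{enumerate}
Hardness holds on MDPs in which every policy has a stationary distribution of full support and is within $\gamma^t$ of it in total variation after $t$ steps.
\end{corollary}

\noindent\textbf{Comparison with existing results for AC:} \citet{xu} obtain polynomial complexity at every accuracy, up to approximation errors that vanish in the tabular case. For their rule as written, no such guarantee is possible for the residual, unless PPAD has randomized polynomial-time algorithms. This holds for every stepsize, batch size and preconditioner, and even if the model is known.

\subsection{Thresholds for General Discounting}

Let $c=(c_k)_{k\ge0}$ be a fixed nonnegative summable sequence with $c_0=1$. Replace \eqref{eq:score} by
\[
q_\pi(s,a)=\sum_{k\ge0}c_k\,\E_\pi[r(s_k,a_k)\mid s_0=s,a_0=a],
\]
and define both kinds of equilibrium as before. Let $S$ be the shift, $(Sc)_k=c_{k+1}$. The \emph{largest preference reversal} is $\omega(c)=\sup_{\ell\ge1}\omega_\ell$, where
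\begin{equation}\label{eq:omega}
\omega_\ell=\max\big\{\langle S^\ell c,\sigma\rangle:\ \|\sigma\|_\infty\le1,\ \langle c,\sigma\rangle=0\big\}=\min_{t\in\R}\|S^\ell c-tc\|_1 .
\end{equation}
The two expressions agree by the Hahn--Banach theorem. Here $\sigma$ is the difference of two reward streams that are tied now, and $\omega_\ell$ bounds how far apart they can be after a delay of $\ell$ steps. We have $\omega(c)=0$ exactly when $c$ is geometric.

\begin{theorem}\label{thm:general}
Let $\epsilon>0$. If $\epsilon\ge6\omega(c)$, then a deterministic $\epsilon$-well-supported policy can be found in polynomial time. If $\epsilon\le\omega(c)/6000$, then finding an $\epsilon$-equilibrium is PPAD-complete, even with at most two actions per state.
\end{theorem}

For quasi-hyperbolic weights, $S^\ell c=\gamma^{\ell-1}Sc$ and $\|Sc-tc\|_1=|\beta\gamma-t|+\frac{\beta\gamma}{1-\gamma}|\gamma-t|$. Hence
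\[
\omega(c)=\gamma(1-\beta)\min\Big\{1,\frac{\beta\gamma}{1-\gamma}\Big\}.
\]
The lower bounds of Corollary~\ref{cor} need $\gamma$ close to one. Theorem~\ref{thm:general} shows that the threshold of the restarted actor is $\Theta(\min\{\gamma^3,\gamma(1-\gamma)\})$ over the whole range $0<\gamma<1$. As another example, undiscounted returns truncated after $K$ steps have $\omega_\ell=\min\{\ell,K-\ell\}$ for $\ell\le K$, so $\omega(c)=\lfloor K/2\rfloor$. For $K\ge2$, a residual equal to a small constant fraction of the range of the returns is then already hard to reach.

\medskip
\noindent\textbf{Comparison with existing hardness results:} \citet{dgz} and \citet{farina} prove hardness at a small constant accuracy for games with two reward functions. Our results concern a single reward function and locate the accuracy at which hardness begins.

\section{Conclusion}

An actor that bootstraps through restarts from a critic of the true MDP is present-biased. We determined how nearly stationary for this actor an efficiently computable policy can be, up to the constant in the second-order term. We also determined the threshold for every summable discount sequence, up to a universal factor. The second-order constants remain open, as does the threshold for a residual averaged over states.

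\newpage
\appendix
\noindent{\Large\textbf{Supplementary Materials}}

\section{Proofs of Propositions \ref{prop:drift} and \ref{prop:floor}}

\begin{proof}[Proof of Proposition~\ref{prop:drift}]
Write $V=V_{\pi_w}$. Given $(s,a)$, the TD error with $s'\sim\widetilde\sP(\cdot|s,a)$ has mean
\[
r(s,a)+\gamma^2(\sP V)(s,a)+\gamma(1-\gamma)\E_\xi[V]-V(s).
\]
The last two terms do not depend on $a$, and $\sum_a\pi_w(a|s)\psi_w(s,a)=0$. This gives the first equality. The second follows from \eqref{eq:score} and the policy gradient theorem, $\nabla J(w)=\E_{\nu_{\pi_w}}[Q_{\pi_w}\psi_w]$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:floor}]
Let $r_\pi(s)=\sum_a\pi(a|s)r(s,a)$, and let $W=\beta V_\pi+(1-\beta)r_\pi$ be the mean score. Then $V_\pi\ge W$ and $\beta V_\pi\ge W-(1-\beta)$. For every $(s,a)$,
\[
W(s)\ge q_\pi(s,a)-\epsilon\ge r(s,a)+\gamma(\sP W)(s,a)-\gamma(1-\beta)-\epsilon.
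\]
Iterating along $\pi^*$ gives $W\ge V^*-(\gamma(1-\beta)+\epsilon)/(1-\gamma)$, which proves the bound.

For equality, let the initial state have a self-loop with reward $1-\beta\gamma$ and an exit with reward $1$ to an absorbing state with reward $0$. Under the policy that exits, both actions have score $1$. Its loss is $(1-\beta\gamma)-(1-\gamma)=\gamma(1-\beta)$.
\end{proof}

\section{Proof of Theorem \ref{thm:upper}}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $e=e_z$ and $u=u_z$. The map $(x_a,x_b)\mapsto x_a-\varphi(x_a-x_b)$ is continuous and piecewise linear, and its gradients lie in $\{(1,0),(0,1),(1+z^2,-z^2)\}$. It is therefore $(1+2z^2)$-Lipschitz for $\|\cdot\|_\infty$. Maxima and minima preserve this bound, so it holds for $f$.

Let $g$ maximize $x_a+r_a$. We call the left side of the claimed inequality the regret, and distinguish two cases.

\emph{Case 1: $f(x)\le x_g$.} Put $t=x_g-f(x)$, so that $0\le t\le\tax_g(x)$. If $t=0$, play $g$. Otherwise choose $b$ attaining $\tax_g(x)$ and put $D=x_g-x_b$. Then $t\le\varphi(D)\le D$, and the choice of $g$ gives $D\ge r_b-r_g\ge e$. Play $b$ with probability $t/D$ and $g$ otherwise. The mean of $x$ is $f(x)$, and the regret is
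\[
\frac tD\big(D-(r_b-r_g)\big)\le\varphi(D)\Big(1-\frac eD\Big).
\]
This is at most $e$ if $\varphi(D)\le e$. If $\varphi(D)>e$, then $\varphi(D)\le u-z^2D$, and the AM--GM inequality gives
\[
(u-z^2D)\Big(1-\frac eD\Big)=u+z^2e-z^2D-\frac{ue}D\le(\sqrt u-z\sqrt e)^2=e.
\]

\emph{Case 2: $f(x)>x_g$.} Choose $a$ attaining $f(x)$, and put $t=\tax_a(x)$ and $D=x_a-x_g$. Then $0\le t<D\le r_g-r_a\le1$. Play $g$ with probability $t/D$ and $a$ otherwise. The mean of $x$ is $f(x)$, and the regret is $(1-t/D)(r_g-r_a-D)$. This is at most $e$ if $r_g-r_a<e$. Otherwise $g$ enters the maximum defining $\tax_a$, so $\varphi(D)\le t<D$. By \eqref{eq:par}, this forces $t\ge u-z^2D$. The regret is then at most
\[
\Big(1+z^2-\frac uD\Big)(1-D)=1+z^2+u-(1+z^2)D-\frac uD\le\big(\sqrt{1+z^2}-\sqrt u\big)^2=e,
\]
because $\sqrt{1+z^2}=(2+z)\sqrt e$ and $\sqrt u=(1+z)\sqrt e$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
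Let $H=1/(1-\gamma)$ and $\chi=\delta/(40H^2)$. All norms are sup norms. By Lemma~\ref{lem:round}, $\cF$ is Lipschitz with constant $1+2z^2\le\frac32$, and $(\cF Q)(s)$ is an average of the entries $Q(s,\cdot)$. So the map $U\mapsto\cF(r+\gamma\sP U)$ preserves $[0,H]^\cS$. It is a contraction, with factor
\[
\gamma(1+2z^2)\le1-\frac1{2H}.
\]
Let $U^\circ$ be its fixed point and let $Q^\circ=r+\gamma\sP U^\circ$. We have $\|U_{k+1}-U^\circ\|\le(1-\frac1{2H})\|U_k-U^\circ\|+\frac32\chi$, and hence
\[
\delta':=\|\widehat Q_T-Q^\circ\|\le H\exp\Big(-\frac T{2H}\Big)+4H\chi\le\frac{\delta}{5H}.
\]

The output satisfies $\sum_a\pi(a|s)\widehat Q_T(s,a)=(\cF\widehat Q_T)(s)$. Therefore
\[
\Big|\sum_a\pi(a|s)Q^\circ(s,a)-U^\circ(s)\Big|\le\delta'+\tfrac32\delta'.
\]
The left side is the error of $U^\circ$ in the evaluation equation of $\pi$. Thus $\|V_\pi-U^\circ\|\le\frac52H\delta'$, and
\[
\|Q_\pi-\widehat Q_T\|\le\tfrac52\gamma H\delta'+\delta'\le\tfrac52H\delta'\le\delta/2.
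\]
By Lemma~\ref{lem:round}, the regret of $\pi$ for the scores $(1-\beta)(\widehat Q_T/\tau+r)$ is at most $(1-\beta)e_z$. These scores are within $\delta/2$ of $q_\pi$, so $\res_\pi\le(1-\beta)e_z+\delta$.

For $0\le z\le\frac12$, we have
\[
\frac14-e_z=\frac{z(4-3z)}{4(2+z)^2}\ge\frac z{10}.
\]
Taking $z$ close to $\frac12\sqrt{1-\gamma}$ and $\delta$ small gives the stated range of $\epsilon$. The number of iterations is a constant, so exact rational arithmetic takes polynomial time.

With sampled backups, the iterates still lie in $[0,H]^\cS$. By Hoeffding's inequality and a union bound, $\widetilde{\mathcal O}(H^2/\chi^2)=\widetilde{\mathcal O}(H^6/\delta^2)$ samples per pair and iteration suffice. There are $\widetilde{\mathcal O}(H)$ iterations.
\end{proof}

\section{Supporting Results for Theorems \ref{thm:lower}, \ref{thm:ws} and \ref{thm:general}}

An instance of \emph{Pure-Circuit} consists of variables and gates, where each variable is the output of exactly one gate and cycles are allowed. A solution gives each variable a value in $\{0,1,\bot\}$ subject to the following rules.
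\begin{itemize}
\item A NOR gate has two inputs and one output. If both inputs are $0$, the output is $1$. If either input is $1$, the output is $0$.
\item A PURIFY gate has one input and two outputs. At least one output lies in $\{0,1\}$. If the input lies in $\{0,1\}$, both outputs equal it.
\end{itemize}
Finding a solution is PPAD-complete \citep[Theorem~2.1]{pure}.

\begin{lemma}\label{lem:ppad}
For fixed $c$ and $\epsilon>0$, finding an $\epsilon$-well-supported policy is in PPAD. Hence so is finding an $\epsilon$-equilibrium.
\end{lemma}
\begin{proof}
Choose a finitely supported rational $\hat c\ge0$ with $\|c-\hat c\|_1\le\epsilon/2$. Its scores $\hat q_\pi$ are computable in polynomial time. A coupling argument gives $\|\hat q_\pi-\hat q_{\pi'}\|_\infty\le C\|\pi-\pi'\|_\infty$ with $C=|\cA|\sum_kk\hat c_k$. Let $\Gamma(\pi)$ be the statewise Euclidean projection of $\pi+\hat q_\pi$ onto the simplex.

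For a polynomial-time computable self-map of a polytope with polynomially bounded Lipschitz constant, finding a point that moves by at most $\delta$ is in PPAD \citep{ey}. Let $\pi$ be such a point for $\Gamma$, and put $\pi'=\Gamma(\pi)$. By the optimality conditions of the projection, every action in the support of $\pi'$ is $2\delta$-greedy for $\hat q_\pi$. So $\pi'$ is $(2\delta+2C\delta+\epsilon/2)$-well-supported. Take $\delta=\epsilon/(4+4C)$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

We prove the hardness statements of Theorems~\ref{thm:lower} and~\ref{thm:ws} together. Put $e=\epsilon/(1-\beta)\in(0,1)$ and choose parameters as follows.
\begin{center}
\begin{tabular}{lcccc}
\toprule
 & $\eta$ & $d$ & $u$ & $K$\\
\midrule
$\epsilon$-equilibrium & $\frac14-e$ & $\frac12$ & $\frac14$ & $1/(4\eta)$\\[2pt]
$\epsilon$-well-supported & $\frac12(1-e)$ & $\eta$ & $0$ & $2$\\
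\bottomrule
\end{tabular}
\end{center}
In both cases $K>1$. Let $m=\lceil4/\beta\rceil$ and $\bg=\gamma^{m+1}$, so that $1-\bg\le(m+1)(1-\gamma)\le6h$. The hypotheses give $\eta\ge6\sqrt h$ in the first case and $\eta\ge240h$ in the second. In both cases it follows that
\begin{equation}\label{eq:room}
\frac{\eta}{1-\bg}\ge20K\qquad\text{and}\qquad\bg\ge\frac12.
\end{equation}

\paragraph{Step 1: Nodes and edges.}
We describe the MDP by nodes with one or two outgoing edges. Each edge has a \emph{bonus} $b\in\{0,1\}$, a \emph{toll} $t\in[-1,1]$ and a distribution over successor nodes. The bonus is $0$ unless stated otherwise. Let $Z=\sum_{i=1}^m\gamma^i\ge m/2\ge2/\beta$. We realize an edge as an action with reward $b$, followed by $m$ single-action states with reward $\frac12-(b+\tau t)/Z$, followed by the successor. These rewards lie in $[0,1]$, because $|b+\tau t|\le1+\tau=1/\beta$.

Fix a policy $\pi$ that solves the search problem. Define the \emph{loss} $L$ of a node by
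\[
V_\pi=\frac{Z}{2(1-\bg)}-\tau L,
\]
and extend $L$ linearly to distributions over nodes. Define the loss of an edge as $l=t+\bg L(\text{successor})$. The $Q$-value of the edge is then
\[
\frac Z2-\tau t+\bg V_\pi(\text{successor})=\frac{Z}{2(1-\bg)}-\tau l.
\]
So the loss of a node is the $\pi$-average of the losses of its edges. By \eqref{eq:score}, the score of an edge is a constant plus $(1-\beta)(b-l)$.

\paragraph{Step 2: Forks.}
A \emph{fork} is a node with a plain edge of bonus $0$ and a tempting edge of bonus $1$. Denote their losses by $w$ and $w+D$. We claim that the loss $L$ of the fork satisfies
\begin{align}
D\le d\ &\Longrightarrow\ L\ge w+D-d+u+\eta,\label{eq:f1}\\
D\ge K\ &\Longrightarrow\ L\le w+u,\label{eq:f2}\\
&\phantom{\Longrightarrow}\ \ \,L\le w+D+1\quad\text{for all }D.\label{eq:f3}
\end{align}
Let $p$ be the probability of the tempting edge, so that $L=w+pD$. That edge leads in score by $(1-\beta)(1-D)$. Under either solution concept,
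\[
(1-p)(1-D)\le e\qquad\text{and}\qquad p(D-1)\le e.
\]
The first inequality gives $L-w-D=-(1-p)D\le e$, which proves \eqref{eq:f3}.

Suppose that $\pi$ is an $\epsilon$-equilibrium. If $D\le\frac12$, then $(1-p)D\le(1-p)(1-D)\le e=d-u-\eta$, which is \eqref{eq:f1}. If $D\ge K$, then $pD\le eK/(K-1)=\frac14$, which is \eqref{eq:f2}.

Suppose instead that $\pi$ is $\epsilon$-well-supported. If $D\le\eta$, then $1-D>e$, so $p=1$ and \eqref{eq:f1} holds. If $D\ge2$, then $D-1>e$, so $p=0$ and \eqref{eq:f2} holds.

\paragraph{Step 3: Ladders.}
Fix an integer $n$ with $\bg^{\,n}\le\frac12$. A \emph{ladder} takes two distributions $x_0,y_0$ over nodes as input and has new nodes $x_i,y_i$ for $1\le i\le n$.
\begin{itemize}
\item The node $x_i$ has one edge, to $x_{i-1}$ with toll $\eta$.
\item The node $y_i$ is a fork. Its plain edge goes to $y_{i-1}$ with toll $-u$. Its tempting edge goes to $x_{i-1}$ with toll $d-u$.
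\end{itemize}
Put $\Delta_i=L(x_i)-L(y_i)$. At the fork $y_i$, we have $w=-u+\bg L(y_{i-1})$ and $D=d+\bg\Delta_{i-1}$. Moreover,
\[
L(x_i)=w+D-d+u+\eta=w+u+\eta+\bg\Delta_{i-1}.
\]
So \eqref{eq:f1}, \eqref{eq:f2} and \eqref{eq:f3} give, respectively,
\[
\Delta_{i-1}\le0\Rightarrow\Delta_i\le0,\qquad
\Delta_{i-1}\ge2K\Rightarrow\Delta_i\ge\eta+\bg\Delta_{i-1},\qquad
\Delta_i\ge-2.
\]
If $\Delta_0\ge2K$, then \eqref{eq:room} and induction show that every $\Delta_i\ge2K$. Hence $\Delta_n\ge\eta(1-\bg^{\,n})/(1-\bg)\ge10K$. In summary,
\begin{equation}\label{eq:ladder}
\Delta_0\le0\Rightarrow\Delta_n\le0,\qquad\Delta_0\ge2K\Rightarrow\Delta_n\ge10K,\qquad\Delta_n\ge-2\ \text{ always}.
\end{equation}

\paragraph{Step 4: Gates.}
Each variable $v$ has its own ladder, with final nodes $x^v,y^v$ and signal $\Delta^v=L(x^v)-L(y^v)$. We read $v$ as $0$ if $\Delta^v\le0$, as $1$ if $\Delta^v\ge10K$, and as $\bot$ otherwise.

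For $\theta\in\{0,2K,4K\}$, let $o_\theta$ be a node whose only edge is a self-loop with toll $2\theta(1-\bg)$. This toll lies in $[0,1]$ by \eqref{eq:room}, and $L(o_\theta)=2\theta$. Let $N_\theta(v,v')$ be the ladder whose inputs are the mixtures
\[
x_0=\tfrac14y^v+\tfrac14y^{v'}+\tfrac12o_\theta,\qquad y_0=\tfrac14x^v+\tfrac14x^{v'}+\tfrac12o_0.
\]
Because the rails are exchanged, it has $\Delta_0=\theta-(\Delta^v+\Delta^{v'})/4$.

\emph{NOR.} We use $N_{2K}(v,v')$. If both inputs are $0$, then $\Delta_0\ge2K$, and the output is $1$ by \eqref{eq:ladder}. If either input is $1$, then $\Delta_0\le2K-(10K-2)/4\le0$, and the output is $0$.

\emph{PURIFY.} The ladders $N_{2K}(v,v)$ and $N_{4K}(v,v)$ have $\Delta_0=2K-\Delta^v/2$ and $\Delta_0=4K-\Delta^v/2$. Both negate an input in $\{0,1\}$. If $\Delta^v\ge4K$, the first outputs $0$. If $\Delta^v\le4K$, the second outputs $1$. So at least one output lies in $\{0,1\}$. We pass each output $v'$ through a further negation $N_{2K}(v',v')$, and the two results satisfy the PURIFY rule.

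Each gate uses a constant number of states, all entries are rational, and the signals can be computed from $\pi$ by policy evaluation. This is a polynomial-time reduction from Pure-Circuit. Lemma~\ref{lem:ppad} gives membership in PPAD. \qed

\section{Proofs of Theorem \ref{thm:ws} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem~\ref{thm:ws}]
Hardness was proved in Appendix~\ref{app:lower}. For the algorithm, first compute $V^*$ and $Q^*$ by linear programming. For $L\in[0,1]^\cS$, put
\[
l_L(s,a)=\frac{V^*(s)-Q^*(s,a)}{\tau}+\gamma(\sP L)(s,a)\ge0.
\]
A policy with value $V^*-\tau L$ has $Q_\pi=V^*-\tau l_L$ and scores $\beta V^*+(1-\beta)(r-l_L)$. Call an action \emph{good for $L$} if it maximizes $r-l_L$ at its state to within $\gamma$. It suffices to find $L$ and a policy supported on good actions such that
\begin{equation}\label{eq:cons}
L(s)=\sum_a\pi(a|s)\,l_L(s,a)\quad\text{for all }s,
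\end{equation}
because \eqref{eq:cons} says that $V^*-\tau L$ solves the evaluation equation of $\pi$.

Let $a_s$ maximize $r(s,\cdot)-l_0(s,\cdot)$. Since $0\le l_L-l_0\le\gamma$, the action $a_s$ is good for every $L$. Now let $L$ solve
\[
L(s)=\min\{1,\ l_L(s,a_s)\}.
\]
The right side is a $\gamma$-contraction of $[0,1]^\cS$. It is the Bellman operator of a stopping problem, so a second linear program finds $L$.

If $l_L(s,a_s)\le1$, play $a_s$. Otherwise, we claim that some good action $b$ has $l_L(s,b)\le1$. An optimal action $a^*$ has $l_L(s,a^*)\le\gamma$, so we may take $b=a^*$ if it is good. If it is not, a maximizer $b$ of $r-l_L$ satisfies
\[
r(s,b)-l_L(s,b)>r(s,a^*)-l_L(s,a^*)+\gamma\ge0,
\]
and so $l_L(s,b)<1$. Mix $a_s$ and $b$ so that the mean of $l_L$ equals $1=L(s)$. Then \eqref{eq:cons} holds.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
The upper bounds are Theorems~\ref{thm:upper} and~\ref{thm:ws} with $\beta=\gamma$. For the lower bounds, take a hard instance with kernel $\sP$, bias $\gamma$ and discount $\gamma^2$. Let $\sP'=\gamma\sP+(1-\gamma)\mathrm{Unif}(\cS)$. For any policy, its value under $(\sP',\gamma)$ differs from its value under $(\sP,\gamma^2)$ by a constant. The scores therefore also differ by a constant, and the two instances have the same approximate equilibria. The kernel $\sP'$ has the stated ergodicity by Doeblin's condition.

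The stated ranges of $\epsilon$ are empty unless $\gamma\ge\frac45$. In that case $h=(1-\gamma^2)/\gamma\le\frac94(1-\gamma)$, so $6\sqrt h\le9\sqrt{1-\gamma}$ and $480h\le1080(1-\gamma)$.
\end{proof}

\section{Proof of Theorem \ref{thm:general}}

We first show that small reversals force nearly geometric weights. Stability of the lack-of-memory property is a classical topic for distribution functions \citep{av}. We need a bound in $\ell_1$, which we prove directly.

\begin{lemma}\label{lem:stable}
There are $A\ge0$, $\varrho\in[0,1)$ and $b<1$ such that $\sum_k|c_k-A\varrho^k|\le6b\,\omega(c)$.
\end{lemma}
\begin{proof}
Let $t_0=1$, and for $\ell\ge1$ let $t_\ell$ attain the minimum in \eqref{eq:omega}. Comparison with $t=0$ gives $0\le t_\ell\le2\|S^\ell c\|_1/\|c\|_1$, so $t_\ell\to0$. The mean $(1-b)\sum_\ell b^\ell t_\ell$ is continuous in $b$. It is at least $\frac12$ at $b=\frac12$ and tends to $0$ as $b\to1$. Choose $b\in[\frac12,1)$ where it equals $\frac12$. Then
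\[
(1-b)\sum_{\ell\ge0}b^\ell S^\ell c=\tfrac12c+v,\qquad\|v\|_1\le b\,\omega(c),
\]
since the term $\ell=0$ contributes no error. Put $\varrho=2-1/b\in[0,1)$. Applying $\frac2b(I-bS)$ and rearranging gives
\[
(S-\varrho)c=\tfrac2b(I-bS)v=-2(S-\varrho)v+4(1-\varrho)v.
\]
So $y=c+2v$ satisfies $y_{k+1}=\varrho y_k+4(1-\varrho)v_k$. Solving this recursion gives $\sum_k|y_k-y_0\varrho^k|\le4\|v\|_1$, and hence $\sum_k|c_k-y_0\varrho^k|\le6\|v\|_1$. As $c\ge0$, replacing $y_0$ by $A=\max\{y_0,0\}$ does not increase the sum.
\end{proof}

\paragraph{Upper bound.}
Let $\epsilon>0$ and $\epsilon\ge6\omega(c)$. By Lemma~\ref{lem:stable} and continuity, there is a rational $\varrho\in[0,1)$ with $\sum_k|c_k-A\varrho^k|\le\epsilon$. Compute a deterministic optimal policy $\pi$ for the discount $\varrho$. Fix $(s,a)$, and let $\sigma_k\in[-1,1]$ be the change in the expected reward at time $k$ when the first action $\pi(s)$ is replaced by $a$. Optimality gives $\sum_k\varrho^k\sigma_k\le0$. Hence $q_\pi(s,a)-q_\pi(s,\pi(s))=\langle c,\sigma\rangle\le\epsilon$.

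\paragraph{Lower bound.}
Write $\omega=\omega(c)>0$. Since $\omega_\ell\to0$, some $\ell$ attains $\omega$. Take a maximizer in \eqref{eq:omega} for this $\ell$, truncate it and round it. For any $\zeta>0$, this gives a finitely supported rational $\sigma$ with $\|\sigma\|_\infty\le1$ such that the numbers $\alpha_k=\langle S^kc,\sigma\rangle$ satisfy
\[
|\alpha_0|\le\zeta,\qquad|\alpha_\ell-\omega|\le\zeta,\qquad|\alpha_k|\le\omega+\zeta\quad\text{for all }k.
\]

Given a Pure-Circuit instance, create a decision state with actions $\pm1$ for each variable. Add decision states $\oplus$ and $\ominus$ whose only actions are $+1$ and $-1$, respectively. Let $m_v\in[-1,1]$ be the mean action at $v$. To each variable we attach a linear form $F_v=\sum_xW_{vx}m_x$ with $\sum_x|W_{vx}|=1$, using $m_\oplus=1$ for the constant term:
\begin{itemize}
\item the output of a NOR gate with inputs $x,y$ has the form $-(1+m_x+m_y)/3$;
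\item the outputs of a PURIFY gate with input $x$ have the forms $(2m_x+1)/3$ and $(2m_x-1)/3$.
\end{itemize}
Let the distribution $\mu_{v,a}$ put mass $(aW_{vx})_+$ on each $x$ and split the remaining mass equally between $\oplus$ and $\ominus$. Then $\sum_x(\mu_{v,+1}(x)-\mu_{v,-1}(x))m_x=F_v$. At $\oplus$ and $\ominus$, let $\mu$ be the point mass at $\oplus$.

Put $p=\frac1{20}$. Action $a$ at a decision state $v$ earns $\frac12+\frac12(1-p)a\sigma_0$, and then one of two things happens.
\begin{itemize}
\item With probability $1-p$, the process follows a fixed path with rewards $\frac12+\frac12a\sigma_k$ for $k=1,2,\dots$. The path ends in an absorbing state with reward $\frac12$.
\item With probability $p$, it reaches a decision state drawn from $\mu_{v,a}$ exactly $\ell$ steps after $v$. It earns $\frac12$ at each intermediate step.
\end{itemize}
An action $a$ taken at time $k\ell$ thus contributes $\frac12(1-p)a\,\alpha_{k\ell}$ to the expected weighted sum of $r-\frac12$. Consequently,
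\[
q_\pi(v,a)=\frac{\|c\|_1}2+\frac{1-p}2\Big(a\alpha_0+\sum_{k\ge1}p^k\alpha_{k\ell}M_k(v,a)\Big),
\]
where $M_k(v,a)\in[-1,1]$ is the mean action at the $k$th later decision state, given that there is one. Since $M_1(v,+1)-M_1(v,-1)=F_v$, we obtain
\[
q_\pi(v,+1)-q_\pi(v,-1)=\frac{p(1-p)\omega}2(F_v+E_v),\qquad
|E_v|\le\frac{2\zeta}{p\omega}+\frac\zeta\omega+\frac{2p(\omega+\zeta)}{(1-p)\omega}.
\]
Fix $\zeta$ small enough that $|E_v|\le0.11$. If $|F_v|\ge\frac4{15}$, the score difference then has the sign of $F_v$ and magnitude at least $\frac{19}{800}\cdot0.15\,\omega>\omega/300$. In an $(\omega/6000)$-equilibrium, the worse action has probability at most $\frac1{20}$. Therefore
\[
F_v\ge\tfrac4{15}\Rightarrow m_v\ge0.9,\qquad F_v\le-\tfrac4{15}\Rightarrow m_v\le-0.9.
\]

Read $m_v\ge0.9$ as $1$, $m_v\le-0.9$ as $0$, and anything else as $\bot$. For a NOR gate, two inputs $0$ give $F\ge\frac4{15}$, and one input $1$ gives $F\le-\frac3{10}$. For a PURIFY gate, an input in $\{0,1\}$ gives both forms the correct sign and magnitude at least $\frac4{15}$. For an arbitrary input, one of the two forms has magnitude at least $\frac13$. So every gate is satisfied, and the problem is PPAD-hard. Lemma~\ref{lem:ppad} completes the proof. \qed

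\end{document}
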